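# Below the Product Barrier: Profile-Adaptive Sparse CCA with Unknown Covariances and Several Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (SCCA) looks for a few features in each of two data views that carry the correlation between the views. For one canonical pair with identity marginal covariances, Xu, Wang and Eldar showed that order $\rho^{-2}\max_t t\,s_u(t)s_v(t)\log n$ samples suffice in polynomial time. Here $n$ is the dimension, $\rho$ is the canonical correlation, and $1/s(t)$ is the energy in the $t$ largest coordinates of a canonical vector. We show that each factor $s(t)$ can be capped at about $\sqrt{n/t}$. This never raises the order of the sample size, and it lowers it by a power of $n$ for ranges of flat and power-law signals. The guarantee holds for any number of canonical pairs, unknown well-conditioned marginal covariances and sub-Gaussian data. At fixed rank, it gives each view its own minimax error rate. In the whitened rank-one model we also prove a lower bound for low-degree polynomial estimators that matches the new sample size, up to logarithmic factors, for every pair of sparse profiles.

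## I. Introduction

Canonical correlation analysis [1] describes the linear dependence between two random vectors through their most correlated linear combinations. When the dimension $n$ exceeds the sample size $m$, these combinations cannot be estimated without further structure. SCCA assumes that they involve only $k_u$ and $k_v$ features.

Gao, Ma and Zhou [2] determined the minimax rates for this problem. They attained them in polynomial time when $m\gtrsim\rho^{-2}k_uk_v\log n$, although about $\rho^{-2}(k_u+k_v)\log n$ samples suffice for exhaustive search. For certain instances with $k_u=k_v$, they showed that the product is essentially necessary under the Planted Clique hypothesis.

Xu, Wang and Eldar [3] showed that decaying coefficients reduce this cost. Their Bilateral Spectral Energy Pursuit (Bi-SEP) grows the two supports together and succeeds when

$$m\gtrsim \rho^{-2}\max_{t\le \max(k_u,k_v)}t\,s_u(t)s_v(t)\log n. \tag{1}$$

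Their theorem covers a single pair with identity marginal covariances, and its error bound for each view contains $k_u+k_v$. They leave several components open, because interference between components defeats their initialization.

We remove these restrictions and also lower (1). The saving comes from allowing one view to stay dense. If a view is diffuse, its untruncated proxy vector can be better aligned with the signal than any $t$-sparse vector. That proxy is a poor estimate, but it is good enough to expose more coordinates of the other view. We build this into an algorithm, *Sparse–Dense Subspace Pursuit (SDSP)*, with the following guarantees.

1. **A smaller profile-adaptive sample size.** Each structure function in (1) is capped at about $\sqrt{n/t}$ (Theorem 1). For example, flat signals with $k_u=n^{1/4}$ and $k_v=n^{3/4}$ are recovered from $\rho^{-2}n^{3/4}\log n$ samples, which is the information-theoretic order. The guarantees of [2], [3] require $\rho^{-2}n\log n$.

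2. **Unknown covariances and several components.** The same theorem holds in the general canonical pair model, with no gap or ratio condition on the nonzero canonical correlations. For sparse weights, the error rate of each view involves only its own sparsity.

3. **A matching low-degree bound.** For each pair of sparse profiles in the model of [3], polynomials of logarithmic degree need the same sample size, up to logarithmic factors (Theorem 2).

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\Pi_{\mathcal A}$ for the projector onto a subspace $\mathcal A$. The vector $z_S$ equals $z$ on $S$ and zero elsewhere. The map $H_t$ keeps the $t$ entries of largest magnitude, and $\|z\|_{(t)}=\|H_t z\|$. Put

$$\ell(t)=t\log(en/t)\ \ (1\le t\le n),\qquad \ell(t)=n\ \ (t>n).$$

Then $\ell(t)$ is nondecreasing and $\ell(t)/t$ is nonincreasing. Constants $C,c$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameter $\kappa$ in (2).

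Section II gives the model and the algorithm, Section III the results, and Section IV their proofs. Section V discusses their scope, and Section VI concludes. The appendices prove the supporting statements.

## II. Algorithm

### A. Problem Setup

We observe $m$ independent copies of a centered pair $(x,y)\in\mathbb R^n\times\mathbb R^n$, where $n\ge2$ and $m$ is a multiple of three. For a known $\kappa\ge1$ and all unit vectors $f$, we assume

$$\Sigma_{xx},\Sigma_{yy}\succeq\kappa^{-1}I,\qquad \mathbb E e^{\langle f,x\rangle^2/\kappa}\le2,\qquad \mathbb E e^{\langle f,y\rangle^2/\kappa}\le2. \tag{2}$$

It follows that $\Sigma_{xx},\Sigma_{yy}\preceq\kappa I$. These matrices are otherwise arbitrary and unknown. The cross-covariance follows the canonical pair model [2], [5] of known rank $r$:

$$\Sigma:=\Sigma_{xy}=\Sigma_{xx}U\Lambda V^\top\Sigma_{yy},\qquad U^\top\Sigma_{xx}U=V^\top\Sigma_{yy}V=I_r,$$

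where $\Lambda$ is diagonal with entries $1\ge\rho_1\ge\dots\ge\rho_r=\rho>0$. Thus $\|\Sigma\|\le\kappa$, and the $r$th singular value $\sigma$ of $\Sigma$ is at least $\rho/\kappa$.

The targets are the column spaces $\mathcal U,\mathcal V$ of the weight matrices $U,V$. The loss is

$$\sin\angle(\hat{\mathcal U},\mathcal U)=\max_{\beta\in\mathcal U,\ \|\beta\|=1}\operatorname{dist}(\beta,\hat{\mathcal U}).$$

The *loading spaces* $\mathcal P=\Sigma_{xx}\mathcal U$ and $\mathcal Q=\Sigma_{yy}\mathcal V$ are the column and row spaces of $\Sigma$. They need not be sparse.

The *whitened model* of [3] is the jointly Gaussian case with $r=1$, $\Sigma_{xx}=\Sigma_{yy}=I$ and $\Sigma=\rho uv^\top$, where $\rho<1$. It satisfies (2) with $\kappa=3$.

### B. Prior Art and Algorithmic Limitations

Efficient methods fall into two main families. The first uses $\ell_1$ penalties. It includes penalized matrix decomposition [6] and the convex program of [2]. The latter handles unknown covariances and general rank, but its guarantee requires $m\gtrsim\rho^{-2}k_uk_v\log n$ whatever the profile.

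The second family uses thresholding. The truncated power method [7] needs a good starting point. Laha and Mukherjee [8] threshold the sample cross-covariance and save a logarithm in support recovery when $m\asymp n$. They also give low-degree evidence of hardness in terms of the sparsity levels. Spectral Energy Pursuit for sparse PCA [4] and Bi-SEP [3] adapt to the profile by growing the support gradually. Bi-SEP truncates both views at every step, so a diffuse view can hold back a concentrated one.

Aggregating over a whole dense side of a matrix is a familiar device in sparse PCA and sparse SVD, where it appears as variance or row-norm screening [9], [10]. Tests for unbalanced SCCA are discussed in [11]. Here the choice between sparse and dense aggregation is made again at every support size, because the better choice can change along the way.

### C. Sparse–Dense Subspace Pursuit (SDSP)

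Split the sample into three equal batches, with sample cross-covariances $\hat\Sigma_i=\Sigma+W_i$ for $i=1,2,3$. Let $G$ be the average of $xx^\top$ over the third batch. The algorithm uses three routines.

1. **Selection.** For a subspace $\mathcal A$ of dimension at most $r$, $\mathrm{Select}(\mathcal A,t)$ returns a set $S$ with
$$|S|\le3rt,\qquad \|f\|_{(t)}\le\sqrt2\,\|f_S\|\quad\text{for all }f\in\mathcal A. \tag{3}$$
For a line, the $t$ largest coordinates suffice. In general we use maximum-volume row exchange [12], [13]; see Lemma 1.

2. **Reselection.** $\mathrm{Step}(A,\mathscr Z,t)$ takes a matrix $A$ and a family $\mathscr Z$ of $j$-dimensional subspaces, called *probes*. For each $Z\in\mathscr Z$ it computes $S=\mathrm{Select}(AZ,t)$ and the *score*
$$\gamma=\min_{z\in Z,\ \|z\|=1}\|(Az)_S\|.$$
For the pair $(Z,S)$ of highest score it returns $\{(Az)_S:z\in Z\}$. If all scores vanish, it returns $\operatorname{span}(e_1,\dots,e_j)$.

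3. **Regression.** $\mathrm{IHT}(g,k)$ is iterative hard thresholding with an enlarged support [14]. With $k'=\lceil65\kappa^4\rceil k$, it starts at $\beta=0$ and performs $\lceil8\kappa^2\log m\rceil$ updates
$$\beta\leftarrow H_{k'}\big(\beta+(g-G\beta)/(2\kappa)\big).$$

**Algorithm 1 (SDSP).** *Input:* the samples, $r$, $\kappa$, and budgets $k_u,k_v\in[n]$.

1. Set $X=Y=\{0\}$. Start pools $\mathscr R_x,\mathscr R_y$ with the leading $r$-dimensional left and right singular subspaces of $\hat\Sigma_1$, respectively.
2. For $(j,t)=(1,1),(2,1),\dots,(r,1),(r,2),(r,4),\dots$, while $t\le n$:
   - **Seeds.** If $t=1$, set $\mathscr X=\{X+\mathbb Re_i\}_{i\le n}$ and $\mathscr Y=\{Y+\mathbb Re_i\}_{i\le n}$. Otherwise set $\mathscr X=\{X\}$ and $\mathscr Y=\{Y\}$.
   - **Probes.** Set $\mathscr Z_x=\mathscr X\cup\hat\Sigma_1\mathscr Y$ and $\mathscr Z_y=\mathscr Y\cup\hat\Sigma_1^\top\mathscr X$, keeping only members of dimension $j$.
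   - **Update.** Set $X=\mathrm{Step}(\hat\Sigma_2,\mathscr Z_y,t)$ and $Y=\mathrm{Step}(\hat\Sigma_2^\top,\mathscr Z_x,t)$.
   - **Record.** Add $X,\hat\Sigma_1Y$ to $\mathscr R_x$ and $Y,\hat\Sigma_1^\top X$ to $\mathscr R_y$, keeping only members of dimension $r$.
3. Let $(Z,S)$ be the winning pair in $\mathrm{Step}(\hat\Sigma_3,\mathscr R_y,k_u)$. By an SVD, choose an orthonormal basis $z_1,\dots,z_r$ of $Z$ for which the vectors $(\hat\Sigma_3z_i)_S$ are orthogonal.
4. Output $\hat{\mathcal U}=\operatorname{span}\{\mathrm{IHT}(\hat\Sigma_3z_i,k_u):i\le r\}$. Obtain $\hat{\mathcal V}$ from Steps 3 and 4 with the views exchanged.

The loop has at most $r+\log_2n$ stages, with at most $2n$ probes per view. For fixed $\kappa$, the running time is polynomial in $m$ and $n$, with an exponent that does not depend on $r$.

## III. Results

### A. Signal Energy Parameterization

**Definition 1 (Capped structure functions).** For $t\in[n]$, let

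$$s_u(t)=\max_{0\ne p\in\mathcal P}\frac{\|p\|^2}{\|p\|_{(t)}^2},\qquad \bar s_u(t)=\min\Big\{s_u(t),\sqrt{n/\ell(rt)}\Big\},$$

and define $s_v,\bar s_v$ from $\mathcal Q$ in the same way. Set

$$\Phi(t)=\ell(rt)\,\bar s_u(t)\,\bar s_v(t),\qquad M(K)=\max_{1\le t\le K}\Phi(t).$$

**Definition 2 (Approximation error).** Let $\Delta_u(k)=\max\{\|\beta-H_k\beta\|:\beta\in\mathcal U,\ \|\beta\|=1\}$, and define $\Delta_v$ likewise.

If $U$ has at most $k$ nonzero rows, then $\Delta_u(k)=0$. In the whitened model, $s_u$ and $s_v$ are exactly the structure functions of [3], and $\Delta_u(k)^2=1-1/s_u(k)$.

### B. Main Recovery Guarantees

**Theorem 1 (Capped profile-adaptive sample complexity).** *There are constants $C_1,C_2$, depending only on $\kappa$, such that the following holds in the model of Section II-A. Fix $K\in[n]$ and suppose that*

$$m\ \ge\ \frac{C_1}{\rho^2}\max_{1\le t\le K}\ \ell(rt)\,\bar s_u(t)\,\bar s_v(t). \tag{4}$$

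*Then, with probability at least $1-n^{-2}$, Algorithm 1 satisfies*

$$\sin\angle(\hat{\mathcal U},\mathcal U)\le C_2\sqrt r\left[\Delta_u(k_u)+\sqrt{\frac{\bar s_v(K)\,\ell(rk_u)}{m\rho^2}}\right], \tag{5}$$

*and the same bound with the views exchanged.*

The algorithm is not given $K$, $\rho$ or the profiles.

To compare with [3, Theorem 1], take the whitened model with $k_u$- and $k_v$-sparse vectors, and let $K=\max(k_u,k_v)$. Since $\ell(t)\le t\log(en)$ and $\bar s\le s$, condition (1) implies (4) up to a constant. Since $\bar s_v(K)=1$, the conclusion is

$$\sin\angle(\hat u,u)\lesssim\sqrt{\frac{k_u\log(en/k_u)}{m\rho^2}}.$$

The bound in [3], after its refinement step, is $\sqrt{(k_u+k_v)\log n/(m\rho^2)}$.

The cap also improves the guarantee when nothing is assumed about the profiles.

**Corollary 1 (Unbalanced sparsity).** *Let $U$ and $V$ have at most $k_u$ and $k_v$ nonzero rows, with $k_u\le k_v$. If*

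$$m\ge\frac C{\rho^2}\min\Big\{rk_uk_v\log n,\ \ k_u\sqrt{rn\log n}+rk_v\log n,\ \ n\Big\},$$

*then with probability at least $1-n^{-2}$,*

$$\sin^2\angle(\hat{\mathcal U},\mathcal U)\le\frac{Cr\,\ell(rk_u)}{m\rho^2},\qquad \sin^2\angle(\hat{\mathcal V},\mathcal V)\le\frac{Cr\,\ell(rk_v)}{m\rho^2}.$$

For fixed $r$ and correlations bounded away from one, these are the minimax rates ([2, Theorem 3.2], [15, Theorem 3.1]). In that setting, when $k_u\sqrt{n/\log n}\le k_v\le n^{1-c}$, the required sample size has order $\rho^{-2}k_v\log n$. Every method needs that order to estimate $\mathcal V$, so joint recovery has no computational gap in this range.

### C. Power-Law Phase Transition

**Corollary 2 (Balanced power laws).** *In the whitened model, let $u,v$ be $k$-sparse, with sorted squared entries proportional to $i^{-\alpha_u}$ and $i^{-\alpha_v}$ for fixed $\alpha_u\ge\alpha_v\ge0$. Put $\alpha=\alpha_u+\alpha_v$. Up to factors polylogarithmic in $n$,*

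$$M(k)=\begin{cases}k,&\alpha\ge1,\\[2pt] \min\{k^{2-\alpha},\ k^{1-\alpha_u}\sqrt n,\ n\},&\alpha<1,\ \alpha_u\le\frac12,\\[2pt] \min\big\{k^{2-\alpha},\ k\,(n/k)^{\frac{1-\alpha}{1-2\alpha_v}}\big\},&\alpha<1,\ \alpha_u>\frac12.\end{cases}$$

The bound of [3] is $k^{2-\alpha}$ throughout $\alpha<1$, so it depends only on the sum of the rates. Corollary 2 shows that their split also matters, with a second transition at $\alpha_u=1/2$.

For example, take $(\alpha_u,\alpha_v)=(3/4,0)$ and $k=n^{4/5}$. The sample size drops from $n$ to $n^{17/20}$. The hardest support size is then the intermediate value $t=n^{3/5}$.

### D. Low-Degree Optimality

**Theorem 2 (Lower bound for each pair of profiles).** *Fix $t\in[n]$ and two unit vectors with at most $n/2$ nonzero entries each. There is a prior on pairs $(u,v)$ of signed coordinate permutations of these vectors with the following property. In the whitened model, if $D\ge1$, $\eta\in(0,1)$ and*

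$$m\le\frac{\eta(1-\rho)^2}{24D^4\log(en)}\cdot\frac{\Phi(t)}{\rho^2}, \tag{6}$$

*then every matrix $F$ whose entries are polynomials of degree at most $D$ in the samples satisfies*

$$\mathbb E\|F-uu^\top\|_F^2\ge(1-\eta-2/n)\big(1-s_u(t)^{-2}\big).$$

*The same holds with the views exchanged.*

For a unit vector $\hat u$, the loss of $\hat u\hat u^\top$ is $2\sin^2\angle(\hat u,u)$, so the two theorems can be compared directly. Fix an accuracy $\zeta\in(0,1)$ and let $k$ be the least integer with $\Delta_u(k)^2\le\zeta$. Assume $k\ge2$ and $n\ge8$.

- Apply Theorem 1 with $K=k_u=k$. Since $\bar s_v(k)\ell(k)\le M(k)$, the squared error is at most $C\zeta$ once $m\ge CM(k)/(\zeta\rho^2)$.
- Since $\Phi(k)\le2\Phi(k-1)$, some $t<k$ has $\Phi(t)\ge M(k)/2$. Theorem 2 with $\eta=1/4$ gives risk at least $\zeta/2$ whenever $m\le(1-\rho)^2M(k)/(192\rho^2D^4\log(en))$.

For $D=O(\log n)$ and $\rho$ bounded away from one, the two sample sizes agree up to logarithmic factors.

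## IV. Proofs of Main Results

### A. Foundational Propositions and Lemmas

The statements in this subsection are proved in the appendices. Each statement about one view also holds with the views exchanged. Write

$$a_t=s_u(t)^{-1/2},\quad b_t=s_v(t)^{-1/2},\quad w_t=(\ell(rt)/n)^{1/4}\le1,$$

$$\bar a_t=\max(a_t,w_t)=\bar s_u(t)^{-1/2},\qquad \bar b_t=\max(b_t,w_t)=\bar s_v(t)^{-1/2}.$$

**Lemma 1 (Selection).** *A set satisfying (3) can be found in polynomial time.*

**Lemma 2 (Structure functions).** *For $t\le t'$, we have $s_u(t')\le s_u(t)\le(t'/t)s_u(t')$, and likewise for $\bar s_u$. Moreover, $a_k\ge\kappa^{-1}-\Delta_u(k)$.*

**Lemma 3 (Regression).** *Suppose $\|(G-\Sigma_{xx})f\|_{(k)}\le c\|f\|$ for all $k$-sparse $f$, with $c$ small enough. Then for every $g$ and every $k$-sparse $\beta^*$,*

$$\|\mathrm{IHT}(g,k)-\beta^*\|\le\|\beta^*\|/m+C\|g-G\beta^*\|_{(k)}.$$

All randomness enters through one event. For a sufficiently large constant $C_0\ge1$, put

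$$\epsilon_t=C_0\sqrt{\ell(rt)/m},\qquad \delta=C_0\sqrt{n/m},\qquad\text{so that}\quad \epsilon_t=w_t^2\delta.$$

**Proposition 1 (Uniform noise control).** *There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which the following bounds, and their mirror images, hold for all $t\in[n]$ with $\ell(rt)\le m$ and all $4rt$-sparse $f$.*

- *(N1) $\|W_2z\|_{(3rt)}\le\epsilon_t\|z\|$ for $z=f$ and for $z=\hat\Sigma_1^\top f$.*
- *(N2) $\|\Pi_{\mathcal Q}W_1^\top f\|\le\epsilon_t\|f\|$ and $\|W_1^\top f\|\le\delta\|f\|$.*
- *(N3) $\|W_3z\|_{(3rt)}\le\epsilon_t\|z\|$ for $z$ in any member of $\mathscr R_y$, and $\|(G-\Sigma_{xx})f\|_{(3rt)}\le\epsilon_t\|f\|$.*

We track two measures of progress. The *alignment* of a subspace $X$ with $\mathcal P$ is

$$\operatorname{al}(X,\mathcal P)=\min_{f\in X,\ \|f\|=1}\|\Pi_{\mathcal P}f\|.$$

We call $X$ *$t$-faithful* if for each $f\in X$ there is $p\in\mathcal P$ with $\|p\|_{(t)}\le1$ and $\langle f,p\rangle\ge\|f\|/2$. Such a $p$ has norm at most $1/a_t$, so

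$$X\text{ is }t\text{-faithful}\quad\Longrightarrow\quad\operatorname{al}(X,\mathcal P)\ge a_t/2. \tag{7}$$

In the second view, both notions refer to $\mathcal Q$.

**Proposition 2 (Adding a dimension).** *If $X$ is $1$-faithful and $\dim X<r$, then some $X+\mathbb Re_i$ has dimension $\dim X+1$ and alignment at least $a_1/5$.*

**Proposition 3 (Dense probes).** *Assume (N2). Let $X$ consist of $4rt$-sparse vectors, and suppose $\sigma\operatorname{al}(X,\mathcal P)\ge g\ge2\epsilon_t$. Then $\hat\Sigma_1^\top X$ has the same dimension as $X$, and*

$$\operatorname{al}(\hat\Sigma_1^\top X,\mathcal Q)\ge\tfrac14\min(1,g/\delta).$$

**Proposition 4 (A high score implies faithfulness).** *Let $A=\Sigma+W$ and $\epsilon>0$. Let $Z$ be a probe on which $\|Wz\|_{(3rt)}\le\epsilon\|z\|$, with selected set $S$ and score $\gamma$.*

*(a) We have $\gamma\ge\big(\sigma a_t\operatorname{al}(Z,\mathcal Q)-\epsilon\big)/\sqrt2$.*

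*(b) If $\gamma\ge10\epsilon$, then $\{(Az)_S:z\in Z\}$ is $t$-faithful, and for all $z\in Z$,*

$$0.9\|(Az)_S\|\le\|\Sigma z\|\le1.6\|(Az)_S\|/a_t.$$

The last two propositions serve the lower bound. For a prior on $(u,v)$, let $\Gamma_d$ be the tensor of joint cumulants of one entry of $uu^\top$ and $d$ entries of $uv^\top$. Thus $\Gamma_0=\mathbb E\,uu^\top$.

**Proposition 5 (Reduction to cumulants).** *In the whitened model with any prior on unit vectors, put $\theta=m\rho^2/(1-\rho)^2$. Every $F$ of degree at most $D$ satisfies*

$$\mathbb E\|F-uu^\top\|_F^2\ge1-\sum_{0\le d\le D/2}\theta^d\|\Gamma_d\|_F^2.$$

The prior for Theorem 2 is as follows. Let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the prescribed nonzero magnitudes. Place those with index at most $t$ at fixed positions with fixed signs. Give each remaining $u_{(p)}$ its own block of $n_p=\lceil nu_{(p)}^2/2\rceil$ further positions. Place it uniformly in that block with a uniform sign, independently over $p$. This uses at most $\|u\|_0+n/2\le n$ positions. Draw $v$ independently in the same way. Set

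$$\tau=1-\frac1{s_u(t)},\qquad E_u=\max\Big\{\frac1{s_u(t)},\sqrt{\frac tn}\Big\},\qquad E_v=\max\Big\{\frac1{s_v(t)},\sqrt{\frac tn}\Big\}.$$

**Proposition 6 (Cumulant bound).** *For this prior, $\|\Gamma_0\|_F^2\le s_u(t)^{-2}+2\tau/n$, and for $d\ge1$,*

$$\|\Gamma_d\|_F^2\le8\tau\,(24d^4E_uE_v/t)^d.$$

### B. Proof of Theorem 1

Work on $\mathcal E$ and take $C_1=(200\kappa C_0)^2$. Since $\sigma\ge\rho/\kappa$, condition (4) gives

$$\ell(rt)\le m\quad\text{and}\quad\sigma\bar a_t\bar b_t\ge200\,\epsilon_t\qquad\text{for all }t\le K. \tag{8}$$

Parts 1–4 below prove that

$$\text{some }Z\in\mathscr R_y\text{ has }\operatorname{al}(Z,\mathcal Q)\ge\bar b_K/8. \tag{9}$$

Call the first view *active at $t$* if $a_t\ge w_t$, and the second if $b_t\ge w_t$.

**1. The dense case.** Suppose neither view is active at some $t\le K$. Then $\Phi(t)=n$, so $m\ge n$, and (8) reads $\sigma\ge200\delta$. By (N2) at scale $n$, we have $\|W_1\|\le\delta$. The $r$th singular value of $\hat\Sigma_1$ is therefore at least $199\delta$.

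Each unit vector in the leading right singular subspace has the form $\hat\Sigma_1^\top f$ with $\|f\|\le1/(199\delta)$. It lies within $1/199$ of $\Sigma^\top f\in\mathcal Q$, which proves (9).

In Parts 2–4 we may thus assume that at least one view is active at each $t\le K$.

**2. Transfer to an inactive view.** Fix $t\le K$, and let $\mathscr X,\mathscr Y$ be families of subspaces of $4rt$-sparse vectors. Suppose that the family of each view active at $t$ has a $j$-dimensional member with alignment at least $a_t/5$ or $b_t/5$, respectively. We claim that

$$\mathscr X\cup\hat\Sigma_1\mathscr Y\ \text{ and }\ \mathscr Y\cup\hat\Sigma_1^\top\mathscr X\ \text{ have $j$-dimensional members with alignments}\ \ge\frac{\bar a_t}5\ \text{ and }\ \ge\frac{\bar b_t}5. \tag{10}$$

For an active view this is the hypothesis. Suppose the second view is inactive. Then the first is active, $\bar a_t=a_t$ and $\bar b_t=w_t$. By (8),

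$$g:=\sigma a_t/5\ge40\epsilon_t/w_t=40w_t\delta.$$

In particular $g\ge2\epsilon_t$. Proposition 3 gives a $j$-dimensional member of $\hat\Sigma_1^\top\mathscr X$ with alignment at least $w_t/4\ge\bar b_t/5$. The other case is symmetric.

**3. Base stages ($t=1$).** By construction, after stage $(j,t)$ each of $X,Y$ has dimension $j$ and is supported on at most $3rt$ coordinates. We prove by induction over the stages with $t\le K$ that

$$\text{after stage }(j,t),\text{ the subspace of each view active at }t\text{ is }t\text{-faithful}. \tag{11}$$

The zero subspace is $1$-faithful. At stage $(j,1)$, Proposition 2 therefore supplies the hypothesis of (10). The seeds have supports of size at most $3r+1\le4r$, so (N1) applies to every probe.

If the first view is active, Proposition 4(a), (8) and (10) show that the best score in $\mathscr Z_y$ is at least $39\epsilon_1/\sqrt2>10\epsilon_1$. By Proposition 4(b), the new $X$ is $1$-faithful. The same argument applies to $Y$.

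**4. Inductive step ($t/2\to t$).** Let $2\le t\le K$ be a power of two. By (7) and (11), we may apply (10) at scale $t/2$. With Lemma 2, this gives a probe in $\mathscr Z_y$ with alignment at least

$$\bar b_{t/2}/5\ge\bar b_t/(5\sqrt2)\ge\bar b_t/8.$$

Again (N1) applies to every probe. If the first view is active at $t$, the best score is at least

$$(\sigma\bar a_t\bar b_t/8-\epsilon_t)/\sqrt2\ge24\epsilon_t/\sqrt2>10\epsilon_t,$$

so the new $X$ is $t$-faithful. The same argument applies to $Y$, proving (11).

Let $t_*$ be the largest power of two not exceeding $K$. Applying (10) to the output of stage $(r,t_*)$ gives a recorded subspace with alignment at least $\bar b_{t_*}/5\ge\bar b_K/8$. This proves (9).

**5. Final estimation error.** Let $k=k_u$, and let $R$ be the bracket in (5). The loss is at most one, so we may assume that $R$ is below a small constant. Then $\ell(rk)\le m$, so (N3) applies at scale $k$. We also have $\epsilon_k\le CR\,\sigma\bar b_K$, and Lemma 2 gives $a_k\ge1/(2\kappa)$.

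By (9) and Proposition 4(a), the winning score in Step 3 satisfies

$$\gamma\ge\sigma\bar b_K/(32\kappa)\ge10\epsilon_k,\qquad \epsilon_k\le CR\gamma.$$

For $z$ in the winning probe $Z$, put $N(z)=\|(\hat\Sigma_3z)_S\|$ and $\beta(z)=\Sigma_{xx}^{-1}\Sigma z\in\mathcal U$. Proposition 4(b) gives

$$\|\beta(z)\|\asymp N(z)\ge\gamma\|z\|. \tag{12}$$

Hence $z\mapsto\beta(z)$ is a bijection from $Z$ onto $\mathcal U$.

Let $\beta_i=\beta(z_i)$ and $\beta_i^*=H_k\beta_i$. Both have norm at most $\kappa^2$, and

$$\hat\Sigma_3z_i-G\beta_i^*=W_3z_i+\Sigma_{xx}(\beta_i-\beta_i^*)-(G-\Sigma_{xx})\beta_i^*.$$

Since $\epsilon_k$ is small, (N3) lets us apply Lemma 3. Using $1/m\le\epsilon_k$, the vector $\hat\beta_i=\mathrm{IHT}(\hat\Sigma_3z_i,k)$ satisfies

$$\|\hat\beta_i-\beta_i\|\le C\big(\epsilon_k+\Delta_u(k)\|\beta_i\|\big)\le CR\,N(z_i).$$

For $z=\sum_ic_iz_i$, the choice of basis gives $N(z)^2=\sum_ic_i^2N(z_i)^2$. By Cauchy–Schwarz and (12),

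$$\Big\|\sum_ic_i\hat\beta_i-\beta(z)\Big\|\le CR\sum_i|c_i|N(z_i)\le C\sqrt r\,R\,\|\beta(z)\|.$$

This proves (5). The proof for $\mathcal V$ is symmetric. ∎

### C. Proofs of Corollaries 1 and 2

For Corollary 1, Lemma 2 gives $s_u(t)\le\kappa^2\max(1,k_u/t)$, and similarly for $s_v$. For $t\le k_v$ it follows that

$$\Phi(t)\le\ell(rt)s_u(t)s_v(t)\le Crk_v\max(1,k_u/t)\log n.$$

For $t\le k_u$ we also have $\Phi(t)\le\sqrt{n\ell(rt)}\,s_u(t)\le Ck_u\sqrt{rn\log n}$. Finally, $\Phi(t)\le n$ for every $t$. So (4) holds with $K=k_v$, and $\bar s_u(K),\bar s_v(K)\le\kappa^2$. Theorem 1 gives the claim.

For Corollary 2, we ignore logarithmic factors. Summing the power law gives $s_u(t)=(k/t)^{(1-\alpha_u)_+}$ for $t\le k$, and similarly for $s_v$. If $\alpha\ge1$, the two exponents sum to at most one. Then $\Phi(t)\le k$, with equality at $t=k$.

If $\alpha<1$, then $s_u\le s_v$, and so $\Phi=\min\{\varphi_1,\varphi_2,n\}$ with

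$$\varphi_1(t)=k(k/t)^{1-\alpha},\qquad \varphi_2(t)=\sqrt{nk}\,(t/k)^{\alpha_u-1/2}.$$

For $\alpha_u\le1/2$, both functions are nonincreasing, and the maximum is at $t=1$.

For $\alpha_u>1/2$, we have $\alpha_v<1/2$. The function $\varphi_1$ decreases, $\varphi_2$ increases, and they cross at $t_0=k(k/n)^{1/(1-2\alpha_v)}\le k$. The maximum of their minimum on $[1,k]$ is $\min\{\varphi_1(1),\varphi_1(t_0)\}$. This is the stated value, and it is at most $n$ because $1-\alpha\le1-2\alpha_v$. Rounding $t_0$ changes only constants. ∎

### D. Proof of Theorem 2

Since $t\le\ell(t)\le t\log(en)$, we have $\Phi(t)\le t\log(en)/(E_uE_v)$. Thus (6) implies $D^4\theta E_uE_v/t\le\eta/24$. By Proposition 6,

$$\theta^d\|\Gamma_d\|_F^2\le8\tau(\eta/16)^d\qquad(1\le d\le D/2),$$

and these terms sum to at most $\eta\tau$. Proposition 5 now gives

$$\mathbb E\|F-uu^\top\|_F^2\ge1-s_u(t)^{-2}-(\eta+2/n)\tau.$$

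The theorem follows from $\tau\le1-s_u(t)^{-2}$. ∎

## V. Discussion

### A. Relationship to Bi-SEP and Other Earlier Work

- **Ingredients taken from earlier work.** Structure functions and support growth with global reselection come from [3], [4]. Regression on a fresh batch, which separates the two error rates, comes from [2]. Lemmas 1 and 3 adapt known arguments from [12]–[14]. The lower bound rests on the cumulant method of Schramm and Wein [16], including their use of connected multigraphs. Conditioning on latent variables to simplify such cumulants appears in [17].

- **Developments in this paper.** Competition between sparse and dense probes yields the cap. Faithfulness handles interference between components. Adding a dimension loses a constant factor of alignment (Proposition 2), and the next reselection restores it (Proposition 4), so the losses do not accumulate over $r$.

### B. Loadings and Weights

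With general covariances, the sample size depends on the profile of the loadings, which can differ from that of the weights. Strong concentration of the weights still carries over. If $\Delta_u(t_0)\le1/(2\kappa)$, Lemma 2 gives $s_u(t)\le4\kappa^2t_0$ for all $t$. For sparse $U,V$ and $k_{\max}=\max(k_u,k_v)$, it follows that $M(k_{\max})\lesssim t_0rk_{\max}\log n$.

In rank one, $t_0$ is a constant whenever the squared weights follow a power law with a fixed exponent above one. A strongly concentrated view therefore compensates for a flat partner even without whitening.

### C. Scope of the Guarantees

Theorem 2 is an unconditional statement about polynomial estimators in the whitened rank-one model. It is evidence of hardness for other efficient algorithms, but not a proof, and we do not claim that SDSP is itself a low-degree polynomial.

In Theorem 1, the dependence on $r$ is polynomial but not optimized. When $r$ grows, the error bound of [2] has a better dependence on it. The analysis is theoretical, and no numerical experiments are reported.

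## VI. Conclusion

Profile-adaptive SCCA is possible with unknown marginal covariances and several components. Its sample size is governed by the capped structure functions, which can be polynomially smaller than the uncapped ones. In the whitened rank-one model, the same quantity is a barrier for low-degree estimators. The exact logarithmic factors and the optimal dependence on the rank remain open.

## Appendix A. Basic Lemmas

**Proof of Lemma 1.** If $3rt\ge n$, take $S=[n]$. The case $\mathcal A=\{0\}$ is trivial. Otherwise let $h_1,\dots,h_n\in\mathbb R^j$ be the rows of an orthonormal basis matrix of $\mathcal A$, and put $B_S=\sum_{i\in S}h_ih_i^\top\preceq I$.

Choose $j$ rows by pivoted Gram–Schmidt. At each step the squared residual norms sum to at least one, so the chosen rows have $\det B_S\ge n^{-j}$. Pad $S$ to size $3rt$.

While some $i\notin S$ has leverage $h_i^\top B_S^{-1}h_i>1/t$, add it, and then remove the row of least leverage in the enlarged set. Those leverages sum to $j$, so the least is at most $1/(3t)$. Each exchange multiplies the determinant by at least

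$$(1+1/t)\big(1-1/(3t)\big)\ge1+1/(3t).$$

There are thus $O(rt\log n)$ exchanges.

At termination, Cauchy–Schwarz gives $f_i^2\le(h_i^\top B_S^{-1}h_i)\|f_S\|^2\le\|f_S\|^2/t$ for all $f\in\mathcal A$ and $i\notin S$. This implies (3). ∎

**Proof of Lemma 2.** Every vector satisfies $\|p\|_{(t)}^2\le\|p\|_{(t')}^2\le(t'/t)\|p\|_{(t)}^2$, which gives the claim for $s_u$. The cap $\sqrt{n/\ell(rt)}$ obeys the same two inequalities as $s_u$, and hence so does $\bar s_u$.

Let $\beta\in\mathcal U$ be a unit vector and $p=\Sigma_{xx}\beta$. Then $\langle\beta,p\rangle\ge1/\kappa$ and $\langle\beta,p\rangle\ge\|p\|^2/\kappa$. Taking the geometric mean, and splitting $\beta$ into $H_k\beta$ and its remainder,

$$\|p\|/\kappa\le\langle\beta,p\rangle\le\|p\|_{(k)}+\Delta_u(k)\|p\|.\qquad∎$$

**Proof of Lemma 3.** Splitting a $3k'$-sparse vector $f$ into $k$-sparse pieces gives $|f^\top(G-\Sigma_{xx})f|\le(3k'/k)c\|f\|^2$. For small $c$, every principal submatrix of $G$ of order at most $3k'$ thus has spectrum in $[1/(2\kappa),2\kappa]$.

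Consider one update. Let $h=\beta+(g-G\beta)/(2\kappa)$, and let $T$ be the set retained by $H_{k'}$. Put $S=\operatorname{supp}\beta^*$ and $\Omega=T\cup S\cup\operatorname{supp}\beta$. Since $|\Omega|\le3k'$,

$$\|h_\Omega-\beta^*\|\le\Big(1-\frac1{4\kappa^2}\Big)\|\beta-\beta^*\|+C\|g-G\beta^*\|_{(k)}.$$

If $S\setminus T$ is nonempty, then $|T\setminus S|\ge k'-k$, and each entry of $h$ on $T$ dominates each entry on $S\setminus T$. In either case,

$$\|h_{S\setminus T}\|\le\sqrt{\frac k{k'-k}}\,\|h_{T\setminus S}\|\le\frac{\|h_\Omega-\beta^*\|}{8\kappa^2}.$$

From $h_T-\beta^*=(h-\beta^*)_{T\cup S}-h_{S\setminus T}$ we obtain

$$\|h_T-\beta^*\|\le\Big(1-\frac1{8\kappa^2}\Big)\|\beta-\beta^*\|+C\|g-G\beta^*\|_{(k)}.$$

Iterating from $\beta=0$ proves the lemma. ∎

**Lemma 4 (Concentration on unions of subspaces).** *Let $W$ be the centered average of $xy^\top$, $xx^\top$ or $yy^\top$ over one batch. Let $L\ge1$, and let $\mathcal F,\mathcal F'$ be fixed unions of at most $e^L$ subspaces of dimension at most $L$. With probability at least $1-e^{-6L}$,*

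$$|f^\top Wf'|\le C\big(\sqrt{L/m}+L/m\big)\|f\|\|f'\|\qquad\text{for all }f\in\mathcal F,\ f'\in\mathcal F'.$$

*Proof.* For fixed unit $f,f'$, each uncentered summand $\omega$ is a product of two linear forms. By (2) and Cauchy–Schwarz, $\mathbb Ee^{|\omega|/\kappa}\le2$. Bernstein's inequality [18, Theorem 2.8.1] gives

$$\mathbb P\big(|f^\top Wf'|>C(\sqrt{h/m}+h/m)\big)\le2e^{-h}.$$

Take a $1/4$-net of size at most $9^L$ on the unit sphere of each subspace. Passing to these nets loses a factor of at most two. A union bound over at most $(9e)^{2L}$ pairs, with $h=14L$, finishes the proof. ∎

## Appendix B. Proofs of Propositions

### A. Proof of Proposition 1

Fix $t$ with $\ell(rt)\le m$, and put $L=4\ell(rt)$, so that $L/m\le2\sqrt{L/m}$. Each of the following sets is a union of at most $e^L$ subspaces of dimension at most $L$:

- the $4rt$-sparse vectors;
- their image under $\hat\Sigma_1^\top$, which is fixed given the first batch;
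- the subspace $\mathcal Q$;
- the union of the members of $\mathscr R_y$, which is fixed given the first two batches.

Also, $\|z\|_{(3rt)}$ is the maximum of $\langle f,z\rangle$ over $3rt$-sparse unit vectors $f$. Lemma 4, applied conditionally where needed, gives (N1), (N3) and the first part of (N2).

For the second part of (N2), suppose first that $m\ge n$. Lemma 4 with $L=n$ gives $\|W_1\|\le\delta$.

If $m<n$, let $\hat\Sigma_{xx},\hat\Sigma_{yy}$ be the averages of $xx^\top,yy^\top$ over the first batch. Lemma 4 gives $\|\hat\Sigma_{yy}\|\le Cn/m$, and $f^\top\hat\Sigma_{xx}f\le C\|f\|^2$ for $4rt$-sparse $f$. By Cauchy–Schwarz,

$$\|\hat\Sigma_1^\top f\|^2\le\|\hat\Sigma_{yy}\|\,f^\top\hat\Sigma_{xx}f\le C(n/m)\|f\|^2.$$

Since $\|\Sigma^\top f\|\le\kappa\sqrt{n/m}\,\|f\|$, the bound follows.

Over all $t$ and both views, Lemma 4 is used at most $15n$ times, always with $L\ge\log(en)$. The total failure probability is at most $15n(en)^{-6}\le n^{-2}$. ∎

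### B. Proof of Proposition 2

Define the seminorm $\nu(f)=\max\{\langle f,p\rangle:p\in\mathcal P,\ \|p\|_\infty\le1\}$. It satisfies $\nu(e_i)\le1$ and $\nu(f)\le\|\Pi_{\mathcal P}f\|/a_1$. Faithfulness says that $\nu(f)\ge\|f\|/2$ on $X$.

Since $\dim X<r$, there is a nonzero $p\in\mathcal P\cap X^\perp$. Scale it so that $p_i=\|p\|_\infty=1$ for some $i$. Then $e_i\notin X$.

Let $z=f+ce_i$ with $f\in X$. Testing against $\pm p$ gives $|c|\le\nu(z)$. Therefore

$$\|z\|\le2\nu(f)+|c|\le2\big(\nu(z)+|c|\big)+|c|\le5\nu(z)\le5\|\Pi_{\mathcal P}z\|/a_1.\qquad∎$$

### C. Proof of Proposition 3

For a unit vector $f\in X$, let $q=\Sigma^\top f\in\mathcal Q$ and $z=\hat\Sigma_1^\top f$. Then $\|q\|\ge\sigma\|\Pi_{\mathcal P}f\|\ge g$. By (N2),

$$\|\Pi_{\mathcal Q}z\|\ge\|q\|-\epsilon_t\ge\|q\|/2,\qquad\|z\|\le\|q\|+\delta.$$

Hence $z\ne0$, and $\|\Pi_{\mathcal Q}z\|/\|z\|\ge g/(2(g+\delta))\ge\frac14\min(1,g/\delta)$. ∎

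### D. Proof of Proposition 4

For a unit vector $z\in Z$, property (3) and $\Sigma z\in\mathcal P$ give

$$\sqrt2\|(Az)_S\|\ge\|Az\|_{(t)}\ge a_t\|\Sigma z\|-\epsilon\ge\sigma a_t\|\Pi_{\mathcal Q}z\|-\epsilon.$$

This proves (a).

For (b), let $z\in Z$ be nonzero and $f=(Az)_S$. The score bound gives $\epsilon\|z\|\le0.1\|f\|$. Hence

$$\langle f,\Sigma z\rangle=\|f\|^2-\langle f,Wz\rangle\ge0.9\|f\|^2,\qquad\|\Sigma z\|_{(t)}\le(\sqrt2+0.1)\|f\|\le1.6\|f\|.$$

The vector $p=\Sigma z/(1.6\|f\|)$ witnesses faithfulness. The same two inequalities give the bounds on $\|\Sigma z\|$. ∎

### E. Proof of Proposition 5

We use [16, Theorem 2.2] in the following form. Let $h$ be a random vector with finite moments, let $\phi$ be a bounded function of $h$, and let $g$ be an independent standard Gaussian vector. Define numbers $c_\mu$, indexed by multi-indices, through the formal identity

$$\sum_\mu\frac{c_\mu}{\mu!}\,\omega^\mu=\frac{\mathbb E[\phi\,e^{\langle\omega,h\rangle}]}{\mathbb E\,e^{\langle\omega,h\rangle}}. \tag{13}$$

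This is equivalent to the recursion in [16]. Then every polynomial $f$ of degree at most $D$ in $h+g$ satisfies

$$(\mathbb E f\phi)^2\le\mathbb Ef^2\sum_{|\mu|\le D}c_\mu^2/\mu!.$$

The inequality remains valid for any bounded $\phi$ with $(\phi,h)$ independent of $g$, because replacing $\phi$ by $\mathbb E[\phi\mid h]$ changes neither side. Consequently,

$$\mathbb E(f-\phi)^2\ge\mathbb E\phi^2-\sum_{|\mu|\le D}c_\mu^2/\mu!. \tag{14}$$

Put $\lambda=\rho/(1-\rho)$. Given $(u,v)$, each sample divided by $\sqrt{1-\rho}$ is distributed as a standard Gaussian vector plus an independent centered Gaussian vector with covariance

$$\lambda\begin{pmatrix}I&uv^\top\\vu^\top&I\end{pmatrix}\succeq0.$$

Let $h$ collect the latter vectors over the $m$ samples, and take $\phi=u_iu_j$. Write $\omega=(a_s,b_s)_{s\le m}$ with $a_s,b_s\in\mathbb R^n$, and put $\Theta=\sum_sa_sb_s^\top$. Then

$$\mathbb E[e^{\langle\omega,h\rangle}\mid u,v]=e^{\lambda\|\omega\|^2/2}\,e^{\lambda\langle\Theta,uv^\top\rangle}.$$

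The first factor cancels in (13). By the definition of joint cumulants, the ratio equals

$$\sum_{d\ge0}\frac{\lambda^d}{d!}\langle\Gamma_d^{ij},\Theta^{\otimes d}\rangle,$$

where $\Gamma_d^{ij}$ is the slice of $\Gamma_d$ belonging to $\phi$.

The $d$th term has degree $2d$. It has the form $\langle T,a^{\otimes d}\otimes b^{\otimes d}\rangle$, where $a,b\in\mathbb R^{mn}$ and

$$\|T\|_F^2=\lambda^{2d}m^d\|\Gamma_d^{ij}\|_F^2/(d!)^2.$$

Each of its coefficients $c_\mu/\mu!$ is a sum of $(d!)^2/\mu!$ entries of $T$, and different coefficients use disjoint sets of entries. By Cauchy–Schwarz,

$$\sum_{|\mu|=2d}c_\mu^2/\mu!\le(d!)^2\|T\|_F^2=\theta^d\|\Gamma_d^{ij}\|_F^2.$$

Coefficients of odd degree vanish. Summing (14) over $i,j$ and using $\|uu^\top\|_F=1$ completes the proof. ∎

### F. Proof of Proposition 6

Write $u=\xi_0+\sum_{p>t}\xi_p$, where $\xi_0$ is the deterministic part and $\xi_p$ is the random vector in block $p$. Decompose $v$ in the same way. The pieces are independent, and within a view they have disjoint supports. For $p>t$ and $j\ge1$,

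$$\|\mathbb E\,\xi_p^{\otimes j}\|_F^2=\begin{cases}u_{(p)}^{2j}/n_p,&j\text{ even},\\0,&j\text{ odd}.\end{cases} \tag{15}$$

We have $1/n_p\le2/(nu_{(p)}^2)$ and $\sum_{p>t}u_{(p)}^2=\tau$. Hence

$$\|\Gamma_0\|_F^2=s_u(t)^{-2}+\sum_{p>t}u_{(p)}^4/n_p\le s_u(t)^{-2}+2\tau/n.$$

Moreover, $u_{(p)}^2\le E_u/t$ for $p>t$, and $1/n\le E_u^2/t$. So for $j\ge2$,

$$\sum_{p>t}\frac{u_{(p)}^{2j}}{n_p}\le\frac{2\tau}n\Big(\frac{E_u}t\Big)^{j-2}\le\tau\cdot2t\Big(\frac{E_u}t\Big)^j. \tag{16}$$

The same bound holds for $v$, with $E_v$ in place of $E_u$ and $1$ in place of $\tau$.

*Step 1: Expansion into graphs.* Let $d\ge1$. The $d+1$ matrix arguments of $\Gamma_d$ have $d+2$ slots filled by $u$ and $d$ slots filled by $v$. By multilinearity, $\Gamma_d$ is a sum over *labelings*, which assign one piece to each slot. Different labelings give tensors with disjoint supports, so their squared norms add.

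Associate a multigraph with each labeling. It has one vertex for each distinct random piece used, and a separate vertex for each slot holding a deterministic piece. Each matrix argument is an edge joining the vertices of its two slots.

The labeling contributes zero if the graph is disconnected, because the arguments then split into two independent groups. By sign symmetry, it also contributes zero if some random piece occurs exactly once. Every other labeling has three properties:

- The graph is connected with $d+1$ edges, so it has at most $d+2$ vertices.
- The edge of $uu^\top$ meets a random piece of $u$, since otherwise it would be a component by itself.
- The deterministic slots are exactly the vertices of degree one.

*Step 2: One labeling.* The moment–cumulant formula is a sum over partitions $\pi$ of the $d+1$ arguments, with coefficients of magnitude $(|\pi|-1)!$. The sum of these magnitudes counts the ordered partitions in which the first argument lies in the first part. It is therefore at most $(d+1)^d$.

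By independence, each term is a tensor product of moment tensors of single pieces, up to reordering the slots. By (15), its squared norm is at most a product of vertex weights. A random piece $\xi_p$ of degree $j$ has weight $u_{(p)}^{2j}/n_p$, and a deterministic $u$-slot has weight $\|\xi_0\|^2\le E_u$. The weights for $v$ are analogous. The labeling thus contributes at most $(d+1)^{2d}$ times the product of its vertex weights to $\|\Gamma_d\|_F^2$.

*Step 3: Summation.* Fix the partitions of the $u$-slots and of the $v$-slots into vertices. There are at most $(d+2)!\,d!$ choices, and each determines which slots are deterministic.

Now sum over the random pieces assigned to the vertices. By (16), a $u$-vertex of degree $j\ge2$ contributes at most $\tau\cdot2t(E_u/t)^j$, and there is at least one such vertex. A $u$-vertex of degree one contributes at most $2t(E_u/t)$. A $v$-vertex of degree $j$ contributes at most $2t(E_v/t)^j$. Since $\tau,E_u\le1$, the product is at most

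$$\tau(2t)^{d+2}(E_u/t)^{d+2}(E_v/t)^d\le4\tau(2E_uE_v/t)^d.$$

Finally, $(d+1)^{2d}\le(4d^2)^d$, $(d+2)!\le2(3d)^d$ and $d!\le d^d$. Multiplying these bounds gives $\|\Gamma_d\|_F^2\le8\tau(24d^4E_uE_v/t)^d$. ∎

## References

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, 1936.

[2] C. Gao, Z. Ma, and H. H. Zhou, "Sparse CCA: Adaptive estimation and computational barriers," *Ann. Statist.*, vol. 45, 2017; arXiv:1409.8565.

[3] M. Xu, J. Wang, and Y. C. Eldar, "Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals," arXiv:2604.16435, 2026.

[4] M. Xu, J. Wang, and Y. C. Eldar, "Sparse principal component analysis with energy profile dependent sample complexity," arXiv:2512.15191, 2025.

[5] M. Chen, C. Gao, Z. Ren, and H. H. Zhou, "Sparse CCA via precision adjusted iterative thresholding," arXiv:1311.6186, 2013.

[6] D. M. Witten, R. Tibshirani, and T. Hastie, "A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis," *Biostatistics*, vol. 10, 2009.

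[7] X.-T. Yuan and T. Zhang, "Truncated power method for sparse eigenvalue problems," *J. Mach. Learn. Res.*, vol. 14, 2013.

[8] N. Laha and R. Mukherjee, "On support recovery with sparse CCA: Information theoretic and computational limits," arXiv:2108.06463, 2021.

[9] I. M. Johnstone and A. Y. Lu, "On consistency and sparsity for principal components analysis in high dimensions," *J. Amer. Statist. Assoc.*, vol. 104, 2009.

[10] D. Yang, Z. Ma, and A. Buja, "Rate optimal denoising of simultaneously sparse and low rank matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] J. Xie and D. Huang, "Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers," arXiv:2605.21360, 2026.

[12] A. Mikhalev and I. V. Oseledets, "Rectangular maximum-volume submatrices and their applications," *Linear Algebra Appl.*, vol. 538, 2018.

[13] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," arXiv:2310.00175, 2023.

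[14] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NeurIPS*, 2014.

[15] B. Fu and D. Jiang, "Minimax and adaptive transfer learning for sparse canonical correlation analysis," arXiv:2610.05735, 2026.

[16] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022; arXiv:2008.02269.

[17] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering," preprint, 2025.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
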